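\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\los}{\textsc{LeadingOnes}}
\newcommand{\bval}{\textsc{BinVal}}
\newcommand{\om}{\textsc{OneMax}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\mut}{\operatorname{mut}}
\newcommand{\bigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{Step #1}:}

\title{Level-Based Analysis of Algorithms with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The level-based theorem bounds the optimisation time of algorithms whose
offspring depend on the last population only. Lehre and Nguyen (PPSN 2018)
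applied it to Population-Based Incremental Learning (PBIL), which also remembers
earlier populations. Their analysis covers two functions and needs a smoothing
parameter $\eta>1/e$. We prove a level-based theorem for every memory that weights
past generations by a non-increasing function of their age and has finite mean
age. This includes steady-state algorithms that replace their oldest individuals.

We then transfer level-based proofs from the Univariate Marginal Distribution
Algorithm (UMDA) to the PBIL, both with margins, on arbitrary functions and for
every $\eta\in(0,1]$. Suppose that the UMDA meets the level-based conditions on a
fitness-based partition, with upgrade probabilities $z_j$, for all parent
population sizes. Then the PBIL has expected optimisation time
$\mathcal{O}(\sum_j((\lambda/\eta)\log(n/z_j)+1/z_j))$, provided that selection is
stronger by a constant factor and the population size $\lambda$ meets a
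logarithmic lower bound. Suppose instead that the conditions are known for just
one parent population size $k\ge2$, at constant selective pressure and with all
other parameters polynomial. Then the PBIL with a suitable $\lambda$ runs in
quasi-polynomial time, and in polynomial time if $k=n^{\Omega(1)}$. This last
result rests on an inequality of Pr\'ekopa--Leindler type for uniform crossover.
\end{abstract}

\noindent\textbf{\textit{Index terms---}} Level-based analysis, Population-based
incremental learning, Steady-state algorithms, Uniform crossover, Running time
analysis, Theory

\section{Introduction}

Many randomised search heuristics forget their past gradually. The PBIL
\cite{Baluja}, a form of the cross-entropy method, moves its model by a fraction
$\eta$ towards the individuals it has just selected. A steady-state evolutionary
algorithm replaces a few individuals at a time. Each has a generational
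counterpart that discards everything in each step. For the PBIL this is the UMDA
\cite{MP}, which is the case $\eta=1$.

The generational algorithms are much better understood, largely because of the
level-based theorem \cite{Lehre11,CDEL}. It turns two inequalities about a single
generation into a bound on the expected optimisation time. It has been applied to
genetic algorithms \cite{CDEL} and to the UMDA \cite{DLN}, and Doerr and K\"otzing
\cite{DK} sharpened it. All these versions assume that the last population
determines the distribution of the next. Work on algorithms with memory has
addressed particular settings. Examples are takeover times under steady-state
replacement \cite{SV}, the PBIL with $\lambda=\omega(n)$ offspring on \om{} and
\los{} \cite{WKM}, and the effect of memory depth in generative search \cite{FS}.

The work closest to ours is by Lehre and Nguyen \cite{LN}, who asked whether the
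PBIL is less efficient than the UMDA. They obtained the bound
$\mathcal{O}(n\lambda\log\lambda+n^2)$ for the PBIL on \los{} and \bval, which is
the level-based bound for the UMDA, and they expected their approach to extend
further. Their argument recovers the model from the current population by the
Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and then applies majorisation. It
uses that the level sets are subcubes, and its condition on the selective pressure
cannot be met when $\eta\le1/e$ (see Section~\ref{sec:uniform}). This leaves the
general question open: \emph{does a level-based proof for a generational algorithm
say anything about the same algorithm with memory?}

We give three positive answers, none of which is tied to a particular fitness
function.

The first is a level-based theorem with memory (Theorem~\ref{thm:memory}). The
generation of age $k$ has weight $w_k$, where $w_1\ge w_2\ge\cdots$ and the mean
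age $\tau$ is finite. The two usual conditions are imposed on this weighted memory.
The usual bound then holds with $\lambda\tau$ in place of $\lambda$, and it is
$\lambda/w_1$, rather than $\lambda$, that must be logarithmically large. In
particular, conditions verified for a generational algorithm can be reused without
change for its steady-state version with age-based replacement
(Corollary~\ref{cor:steady}). With a long enough memory, the offspring of one
generation need not even be independent (Corollary~\ref{cor:dependent}).

The second is a transfer from the UMDA to the PBIL (Theorem~\ref{thm:pbil}). Assume
that the level-based conditions hold for the UMDA on a fitness-based partition,
for all parent population sizes. We show that the PBIL inherits a bound for every
$\eta\in(0,1]$, if its selection is stronger by a factor of $16$ and its
population meets a logarithmic lower bound. Smoothing costs a logarithmic multiple
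of $1/\eta$ generations per level. The terms that account for waiting for
improvements do not depend on $\eta$.

The third removes the assumption on all parent population sizes
(Theorem~\ref{thm:kparent}). The conditions for \emph{one} size $k\ge2$ suffice. If
they hold at constant selective pressure and the remaining parameters are
polynomial, then the PBIL with a suitable offspring population size has expected
optimisation time $n^{\mathcal{O}(\lceil\log_kn\rceil^2)}$. For $k=2$ the
conditions concern uniform crossover followed by mutation, so this also carries
guarantees from genetic algorithms to the UMDA and the PBIL. The reason is
geometric. If a set of bitstrings is preserved by crossover and mutation with
constant probability, then every model in its convex hull, with margins, samples
it with at least inverse quasi-polynomial probability (Theorem~\ref{thm:hull}).
We show that this probability need not be inverse polynomial.

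Section~\ref{sec:prelim} recalls the PBIL and the level-based theorem.
Sections~\ref{sec:memory}, \ref{sec:uniform} and~\ref{sec:kparent} prove the three
results in turn, and Section~\ref{sec:conclusion} concludes. Two lower-bound
examples and one calculation are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

We maximise a function $f$ on a finite search space $\mathcal X$. Whenever
bitstrings are involved, $\mathcal X=\{0,1\}^n$ with $n\ge2$. We write
$[m]:=\{1,\dots,m\}$. The history before generation $t\ge0$ is sampled is denoted
by $\F_t$, and $\E_t$ is expectation given $\F_t$. The optimisation time $T$ is the
number of offspring created until an optimum is sampled. The letter $C$ stands for
a sufficiently large absolute constant. Constants hidden in $\mathcal O$ are
absolute unless we declare some parameter to be constant.

\subsection{Benchmark problems}

We illustrate the results on $\los(x):=\sum_{i=1}^n\prod_{j\le i}x_j$, on
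$\bval(x):=\sum_{i=1}^n2^{n-i}x_i$, and on linear functions $\sum_ic_ix_i$ with
weights $c_i\in[R]$. The case $R=1$ is \om.

\subsection{Population-Based Incremental Learning}

For $p\in[0,1]^n$, let $\PP_p$ be the distribution of a bitstring whose bits are
independent with means $p_i$. Let $\langle p\rangle$ be the vector with entries
$\max\{1/n,\min\{1-1/n,p_i\}\}$. The PBIL with margins has parameters
$\mu\le\lambda$ and $\eta\in(0,1]$, and starts from $p^{(0)}=(1/2,\dots,1/2)$. In
generation $t$ it samples $\lambda$ offspring independently from $\PP_{p^{(t)}}$
and selects the $\mu$ fittest, breaking ties arbitrarily. If $\bar x^{(t)}$ is
the mean of the selected bitstrings, the next model is
\[
p^{(t+1)}:=\big\langle(1-\eta)p^{(t)}+\eta\,\bar x^{(t)}\big\rangle .
\]
The UMDA with margins is the case $\eta=1$.

\subsection{Level-based analysis}

Fix a partition of $\mathcal X$ into levels $A_1,\dots,A_m$, where $m\ge2$ and
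$A_m$ consists of optima. Put $A_{\ge j}:=A_j\cup\dots\cup A_m$. The partition is
\emph{fitness-based} if points in higher levels have strictly higher fitness.
Given numbers $z_1,\dots,z_{m-1}$, we write $z_*$ for their minimum.

\begin{theorem}[Level-based theorem \cite{CDEL}]\label{thm:classic}
Let each population consist of $\lambda$ independent samples from $\D(P)$, where
$P$ is the previous population. Let $\delta,z_j\in(0,1]$ and $\gamma_0\in(0,1)$.
Assume that for all $j\in[m-1]$ and all $P$ with
$|P\cap A_{\ge j}|\ge\gamma_0\lambda$,
\begin{itemize}
\item[\textup{(G1)}] $\D(P)(A_{\ge j+1})\ge z_j$;
\item[\textup{(G2)}] $\D(P)(A_{\ge j+1})\ge(1+\delta)\gamma$ whenever $j\le m-2$,
$\gamma\in(0,\gamma_0]$ and $|P\cap A_{\ge j+1}|\ge\gamma\lambda$.
\end{itemize}
If $\lambda\ge\frac4{\gamma_0\delta^2}\ln\frac{128m}{z_*\delta^2}$, then
$\E[T]\le\frac8{\delta^2}\sum_{j=1}^{m-1}
\big(\lambda\ln\frac{6\delta\lambda}{4+z_j\delta\lambda}+\frac1{z_j}\big)$.
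\end{theorem}

We quote this theorem for comparison and do not use it in any proof. For the UMDA
one takes $\gamma_0=\mu/\lambda$, and (G1) and (G2) become statements about the
$\mu$ selected individuals \cite{DLN}. We give these statements a name.

\begin{definition}\label{def:certificate}
Consider a fitness-based partition and numbers $0<z_j\le\alpha\le1$. For
$j\in[m-1]$ and a probability distribution $Q$ on $A_{\ge j}$ with mean
$u\in[0,1]^n$, consider the inequalities
\begin{itemize}
\item[\textup{(U1)}] $\PP_{\langle u\rangle}(A_{\ge j+1})\ge z_j$;
\item[\textup{(U2)}] $\PP_{\langle u\rangle}(A_{\ge j+1})\ge\alpha\,Q(A_{\ge j+1})$
if $j\le m-2$.
\end{itemize}
These data form a \emph{$k$-parent certificate} for $f$ if the inequalities hold
for all $j$ whenever $Q$ is the empirical distribution of $k$ points, not
necessarily distinct. They form a \emph{uniform certificate} if this is so for all
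$k$, or equivalently, by continuity, for all $Q$.
\end{definition}

A $\mu$-parent certificate expresses (G1) and (G2) for the UMDA, with
$\alpha=(1+\delta)\mu/\lambda$. The normalisation $z_j\le\alpha$ can always be
arranged by decreasing $z_j$.

\subsection{Other tools}

If $X$ is a sum of independent $[0,1]$-valued variables and has mean $a$, then
\begin{equation}\label{eq:mgf}
\E\big[e^{\theta X}\big]\le\exp\big(a(e^\theta-1)\big)
\qquad\text{for all real }\theta,
\end{equation}
and the usual Chernoff bounds apply. Standard bit mutation, which flips each bit
with probability $1/n$, turns $\PP_p$ into $\PP_{\mut(p)}$, where
$\mut(p)_i:=(1-2/n)p_i+1/n$. For a bitstring $x$ we have
$\mut(x)=\langle x\rangle$.

\begin{lemma}\label{lem:dom}
If $p_i\ge\theta q_i$ and $1-p_i\ge\theta(1-q_i)$ for all $i$, where $\theta\ge0$,
then $\PP_p(A)\ge\theta^n\,\PP_q(A)$ for every set $A$. In particular,
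$\PP_{\langle u\rangle}(A)\ge\PP_u(A)/4$ and
$\PP_{\mut(u)}(A)\ge\PP_{\langle u\rangle}(A)/4$ for all $u\in[0,1]^n$.
\end{lemma}
\begin{proof}
Compare the probabilities of each bitstring factor by factor. In the two special
cases the hypothesis holds with $\theta=1-1/n$, and $(1-1/n)^n\ge1/4$.
\end{proof}

\section{Runtime Analysis of Algorithms with Memory}\label{sec:memory}

A \emph{memory profile} is a sequence $w_1\ge w_2\ge\dots\ge0$ with sum $1$ and
finite mean age $\tau:=\sum_kkw_k$. The generational profile has $w_1=1$. A window
of length $K$ has $w_1=\dots=w_K=1/K$. The geometric profile has
$w_k=\eta(1-\eta)^{k-1}$ and $\tau=1/\eta$.

In this section an algorithm is any process that, in generation $t$, draws
$\lambda\ge1$ independent offspring from a distribution $\D_t$ determined by
$\F_t$. Let $S_t$ be their empirical distribution. For $t<0$, let $S_t$ be
arbitrary distributions. The \emph{memory} is the distribution
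\begin{equation}\label{eq:memory}
W_t:=\sum_{k\ge1}w_kS_{t-k}.
\end{equation}

We first study how a single level spreads. Its weight in the memory is not a good
potential, since this weight can fall in expectation when old individuals expire.
Instead we value each individual by the discounted weight that it will contribute
in the future. This is the reproductive value from the theory of branching
processes \cite{Jagers}. To it we apply a potential with a logarithmic and an
exponential part, as in \cite{CDEL}. The division into a growth stage and a
retention stage follows \cite{DK}.

In the lemma, $Y_t$ counts the offspring in the new level, and $X_t$ is a scaled
down count whose mean we control exactly.

\begin{lemma}\label{lem:level}
Let $\delta\in(0,1]$ and $0<\zeta\le c\le\lambda$. For $t\ge0$, let $Y_t$ be
$\F_{t+1}$-measurable and, given $\F_t$, a sum of $\lambda$ independent
$[0,1]$-valued variables. Then there are $\F_{t+1}$-measurable variables $X_t$,
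events $\mathcal B_t$ and a stopping time $\sigma$ such that, with
$\Lambda_t:=\sum_{k=1}^tw_kX_{t-k}$, the following hold.
\begin{itemize}
\item[\textup{(a)}] Given $\F_t$, the variable $X_t$ is a sum of independent
$[0,1]$-valued variables and has mean at most $(1+\delta/2)c$.
\item[\textup{(b)}]
$\E[\sigma]=\bigO{\frac\tau\delta\ln\big(2\min\{\lambda\tau,
\frac\lambda{\delta\zeta}\}\big)+\frac1{\delta^2\zeta}}$.
\item[\textup{(c)}] $\Pr(\mathcal B_t)\le2\exp(-\delta^2c/(384w_1))$.
\item[\textup{(d)}] Suppose that none of $\mathcal B_0,\dots,\mathcal B_t$ occurs.
If $t\ge\sigma$, then $\Lambda_t\ge c$. Moreover, $X_t\le Y_t$ if
\begin{equation}\label{eq:premise}
\E_t[Y_t]\ge\max\big\{\zeta,\,(1+\delta)\min\{\Lambda_t,c\}\big\}.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Construction.} We define the process recursively. Note that $\Lambda_t$ is
$\F_t$-measurable. Let $\rho:=\min\{t:\Lambda_t\ge c\}$ and $a^*:=(1+\delta/2)c$.
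Put
\[
a_t:=\begin{cases}\max\{\zeta,(1+\delta/2)\Lambda_t\}&\text{if }t<\rho,\\
a^*&\text{if }t\ge\rho,\end{cases}
\qquad
X_t:=\begin{cases}a_tY_t/\E_t[Y_t]&\text{if }\E_t[Y_t]\ge a_t,\\
a_t&\text{otherwise.}\end{cases}
\]
For $t<0$ put $a_t=X_t=0$. Then $\E_t[X_t]=a_t\le a^*$ and $0\le X_t\le2\lambda$,
and (a) holds. Let $H:=\lceil4\tau/\delta\rceil$ and $\sigma:=\rho+H$.

\emph{Growth.} Let $r:=\ln(1+\delta/4)/\tau$, so that $\delta/(5\tau)\le r\le1$.
Let $\beta:=1/\sum_kw_ke^{-rk}$. By Jensen's inequality,
$\beta\le e^{r\tau}=1+\delta/4$. Define
\[
V_t:=\beta\sum_{i\ge0}e^{-r(i+1)}\sum_{k\ge1}w_{k+i}X_{t-k}.
\]
Then $0\le V_t\le3\lambda/r$. Separating the terms with $k=1$ in $V_{t+1}$ gives
\[
V_{t+1}=e^rV_t+X_t-\beta\Lambda_t .
\]
Put $\kappa:=\delta/6$ and $h:=\kappa\zeta/2$. For $t<\rho$ we have
$\beta\Lambda_t\le\frac{1+\delta/4}{1+\delta/2}a_t\le(1-\kappa)a_t$ and
$a_t\ge\zeta$. By \eqref{eq:mgf} and $1-e^{-\theta}\ge\theta-\theta^2/2$, every
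$\theta\in(0,\kappa]$ therefore satisfies
\begin{equation}\label{eq:laplace}
\E_t\big[e^{-\theta V_{t+1}}\big]
\le\exp\big(-\theta e^rV_t-\theta a_t(\kappa-\theta/2)\big)
\le\exp\big(-\theta(e^rV_t+h)\big).
\end{equation}
Let $s:=\min\{\kappa,r/h\}$ and
\[
G(v):=\frac2r\int_0^s\frac{1-e^{-\theta v}}\theta\,d\theta
+\frac5{sh}\big(1-e^{-sv}\big).
\]
By \eqref{eq:laplace}, $\E_t[G(V_{t+1})]\ge G(e^rV_t+h)$ for $t<\rho$. We claim
that $G(e^rv+h)\ge G(v)+1$ for all $v\ge0$. Both terms of $G$ are increasing. If
$sv\ge1$, the first gains at least
\[
\frac2r\int_{sv}^{e^rsv}\frac{1-e^{-y}}y\,dy\ge2(1-1/e)>1 .
\]
If $sv<1$, the second gains at least
$\frac5{sh}e^{-1}(1-e^{-sh})\ge5e^{-1}(1-1/e)>1$, because $sh\le1$. This proves the
claim, and additive drift gives
\[
\E[\rho]\le G(3\lambda/r)
\le\frac2r\Big(1+\ln\max\Big\{1,\frac{3\lambda s}r\Big\}\Big)+\frac5{sh}.
\]
Here $s/r\le\min\{\tau,12/(\delta\zeta)\}$ and
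$1/(sh)=\max\{72/(\delta^2\zeta),1/r\}$. This proves (b).

\emph{Concentration.} Let $\bar\Lambda_t:=\sum_kw_ka_{t-k}$, and let
$\mathcal B_t$ be the event $|\Lambda_t-\bar\Lambda_t|>\delta c/8$. Apply
\eqref{eq:mgf} successively to $X_{t-1},\dots,X_0$, and use $e^y-1-y\le y^2$ for
$|y|\le1$. For $|\theta|\le1/w_1$ this gives
\[
\E\big[e^{\theta(\Lambda_t-\bar\Lambda_t)}\big]
\le\exp\Big(a^*\theta^2\sum_kw_k^2\Big)\le\exp\big(\tfrac32c\,w_1\theta^2\big).
\]
Markov's inequality with $\theta=\pm\delta/(24w_1)$ proves (c).

\emph{Retention.} Suppose that none of $\mathcal B_0,\dots,\mathcal B_t$ occurs.
We have $\sum_{k>H}w_k\le\tau/H\le\delta/4$. If $t\ge\sigma$, it follows that
$\bar\Lambda_t\ge(1-\delta/4)a^*\ge(1+\delta/8)c$, and so $\Lambda_t\ge c$.

It remains to show that \eqref{eq:premise} implies $\E_t[Y_t]\ge a_t$, for then
$X_t\le Y_t$. This is clear for $t<\rho$. For $i\ge\rho$, the monotonicity of the
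profile gives
\[
\bar\Lambda_{i+1}-\bar\Lambda_i=w_1a^*-\sum_{k\ge1}(w_k-w_{k+1})a_{i-k}\ge0 .
\]
So $t\ge\rho$ implies $\bar\Lambda_t\ge\bar\Lambda_\rho$, and hence
$\Lambda_t\ge\Lambda_\rho-\delta c/4\ge(1-\delta/4)c$. The right-hand side of
\eqref{eq:premise} is then at least $(1+\delta)(1-\delta/4)c\ge a^*$.
\end{proof}

The concentration step takes the place of the DKW inequality in \cite{LN}. It
compares the whole memory with the sampling probabilities behind it, so a single
generation may be arbitrarily small.

\begin{theorem}[Level-based theorem with memory]\label{thm:memory}
Fix a memory profile, $\delta\in(0,1]$, $\gamma_0\in(0,1)$ and
$z_j\in(0,\gamma_0]$. Assume that for all $t\ge0$ and all $j\in[m-1]$ with
$W_t(A_{\ge j})\ge\gamma_0$,
\begin{itemize}
\item[\textup{(M1)}] $\D_t(A_{\ge j+1})\ge z_j$;
\item[\textup{(M2)}]
$\D_t(A_{\ge j+1})\ge(1+\delta)\min\{W_t(A_{\ge j+1}),\gamma_0\}$ if $j\le m-2$.
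\end{itemize}
Assume further that
\begin{itemize}
\item[\textup{(M3)}] $\displaystyle\frac\lambda{w_1}\ge
\frac C{\gamma_0\delta^2}\ln\frac{m\tau}{\delta z_*}$.
\end{itemize}
Then, for every initial memory,
\begin{equation}\label{eq:bound}
\E[T]=\bigO{\sum_{j=1}^{m-1}\left(\frac{\lambda\tau}\delta
\ln\Big(2\min\Big\{\lambda\tau,\frac1{\delta z_j}\Big\}\Big)
+\frac1{\delta^2z_j}\right)}.
\end{equation}
\end{theorem}

\begin{proof}
We let the algorithm run forever and chain one copy of Lemma~\ref{lem:level} per
level.

\step{1} Put $\sigma_1:=0$. For $j=1,\dots,m-1$, let $Y^j_t$ be the number of
offspring in $A_{\ge j+1}$ in generation $t$. Apply the lemma to this sequence from
generation $\sigma_j$ onwards, with $c=\gamma_0\lambda$ and $\zeta=\lambda z_j$. We
index the resulting variables $X^j_t$ and $\Lambda^j_t$ by the generation $t$. Put
$\sigma_{j+1}:=\sigma_j+\sigma$, where $\sigma$ is the stopping time of this
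application.

\step{2} Let $t^*\ge1$ be the sum of the $m-1$ bounds from (b), and put
$K:=\lceil4t^*\rceil$. Then $\Pr(\sigma_m>K)\le1/4$. Also
$K=\mathcal O(m\tau/(\delta^2z_*))$. By (c) and (M3), the probability that one of
the first $K+1$ events $\mathcal B_t$ occurs in some application is at most $1/4$.
Call the run \emph{good} if $\sigma_m\le K$ and none of these events occurs. This
has probability at least $1/2$.

\step{3} Suppose that a good run samples no optimum in generations $0,\dots,K-1$.
We show by induction on $j\le m-1$ that
\begin{equation}\label{eq:induction}
W_t(A_{\ge j})\ge\gamma_0\qquad\text{for }\sigma_j\le t\le K .
\end{equation}
This is trivial for $j=1$. Assume it for $j$. Let $\sigma_j\le t\le K$, and
suppose that $X^j_i\le Y^j_i$ for $\sigma_j\le i<t$. Then
$\Lambda^j_t\le\lambda W_t(A_{\ge j+1})$. If $j\le m-2$, conditions (M1) and (M2)
give \eqref{eq:premise}. If $j=m-1$, then $\Lambda^j_t=0$ because no optimum has
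been sampled, and (M1) alone gives \eqref{eq:premise}. By (d),
$X^j_t\le Y^j_t$. By induction on $t$, these conclusions hold for all
$\sigma_j\le t\le K$.

Using (d) again, $\lambda W_t(A_{\ge j+1})\ge\Lambda^j_t\ge\gamma_0\lambda$ for
$\sigma_{j+1}\le t\le K$. For $j\le m-2$ this is \eqref{eq:induction} for $j+1$.
For $j=m-1$ it contradicts $\Lambda^j_t=0$.

\step{4} Hence an optimum is sampled within $K$ generations with probability at
least $1/2$. This holds after any history, so $\E[T]\le2K\lambda$, which is
\eqref{eq:bound}.
\end{proof}

For $w_1=1$, the bound \eqref{eq:bound} is at most a constant multiple of the one
in Theorem~\ref{thm:classic}. In that case the theorem of \cite{DK} has a better
dependence on $\delta$, which we do not match. The dependence on the memory and on
the upgrade probabilities cannot be improved in general, as the Appendix shows.

\begin{proposition}\label{prop:tight}
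Let $m\ge3$, $\lambda\ge1$, $\eta\in(0,1]$ and $0<z\le1/8$. There is an algorithm
that satisfies \textup{(M1)} and \textup{(M2)} for the geometric profile, with
$\delta=1$, $\gamma_0=1/2$ and $z_j=z$, and has
$\E[T]=\Omega\big(m(\frac\lambda\eta\ln\frac1z+\frac1z)\big)$.
\end{proposition}

The theorem has two immediate consequences. The first needs no information about
the operator $\D$ beyond what a generational analysis provides.

\begin{corollary}\label{cor:steady}
Let $\D$ satisfy \textup{(G1)} and \textup{(G2)} for populations of size $N$, with
$z_j\le\gamma_0$, and let $g$ divide $N$. Consider the algorithm that repeatedly
replaces the $g$ oldest members of its population $P$ by independent samples from
$\D(P)$. If $N\ge\frac C{\gamma_0\delta^2}\ln\frac m{\delta z_*}$, then
\eqref{eq:bound} holds with $N$ in place of $\lambda\tau$, whatever the value
of~$g$.
\end{corollary}
\begin{proof}
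Take $\lambda=g$ and a window of length $N/g$. Then $W_t$ is the empirical
distribution of $P$, so (G1) and (G2) give (M1) and (M2). Also $\lambda/w_1=N$ and
$\tau\le\lambda\tau\le N$. Since $z_*\le\gamma_0$, the bound on $N$ with a large
enough constant makes $N/\ln N$ as large a multiple of $1/(\gamma_0\delta^2)$ as
we need. This gives (M3).
\end{proof}

The second applies, for instance, when all offspring of a generation are affected
by the same random noise.

\begin{corollary}\label{cor:dependent}
Let the offspring of generation $t$ each have distribution $\D_t$, with arbitrary
dependence between them. Assume the hypotheses of Theorem~\ref{thm:memory}, with
$\lambda$ replaced by $1$ in \textup{(M3)}. Then the expected number of generations
until an optimum is sampled is at most \eqref{eq:bound} with $\lambda$ replaced
by~$1$.
\end{corollary}
\begin{proof}
In the proof of the theorem, let $Y^j_t:=S_t(A_{\ge j+1})$. This is a single
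$[0,1]$-valued variable with mean $\D_t(A_{\ge j+1})$.
\end{proof}

\section{Runtime Analysis of the PBIL under a Uniform Certificate}
\label{sec:uniform}

The PBIL selects before it stores. In this section $S_t$ is therefore the
empirical distribution of the $\mu$ \emph{selected} offspring, and $S_t$ is
uniform on $\{0,1\}^n$ for $t<0$. We define $W_t$ by \eqref{eq:memory} with the
geometric profile, so that $W_{t+1}=(1-\eta)W_t+\eta S_t$.

It is well known that, without margins, $p^{(t)}$ is the mean of $W_t$. The PBIL
thus resembles a UMDA whose selected population is $W_t$. There are two
differences. The margins act in every step, and $W_t$ never quite forgets the low
levels. The next lemma shows that together they cost a constant factor.

\begin{lemma}\label{lem:model}
Suppose that $W_t(A_{\ge j})\ge1-1/(4n)$, and let $v$ be the mean of the
conditional distribution $W_t(\,\cdot\mid A_{\ge j})$. Then
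$\PP_{p^{(t)}}(A)\ge\frac3{16}\PP_{\langle v\rangle}(A)$ for every set $A$.
\end{lemma}
\begin{proof}
Let $u^{(t)}$ be the mean of $W_t$. We claim that
$p^{(t)}_i\ge(1-1/n)u^{(t)}_i$ for all $t$. This holds for $t=0$. If it holds for
$t$, then
\[
p^{(t+1)}_i\ge\min\big\{1-1/n,\,(1-\eta)p^{(t)}_i+\eta\bar x^{(t)}_i\big\}
\ge(1-1/n)u^{(t+1)}_i .
\]
Put $\theta:=(1-\frac1n)(1-\frac1{4n})$. The hypothesis gives
$u^{(t)}_i\ge(1-\frac1{4n})v_i$, and so
$p^{(t)}_i\ge\max\{1/n,\theta v_i\}\ge\theta\langle v\rangle_i$. Exchanging zeros
and ones gives $1-p^{(t)}_i\ge\theta(1-\langle v\rangle_i)$. Now apply
Lemma~\ref{lem:dom}, noting that $\theta^n\ge\frac14\cdot\frac34$.
\end{proof}

\begin{theorem}\label{thm:pbil}
Let $f$ have a uniform certificate with parameters $\alpha,z_1,\dots,z_{m-1}$. For
every $\eta\in(0,1]$, every $\mu\ge1$ and every
\[
\lambda\ge\frac{16}\alpha\max\Big\{\mu,\;C\ln\frac{mn}{\eta z_*}\Big\},
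\]
the PBIL with margins has expected optimisation time
\[
\bigO{\sum_{j=1}^{m-1}\Big(\frac\lambda\eta\ln\frac n{z_j}+\frac1{z_j}\Big)}
\]
on $f$.
\end{theorem}

\begin{proof}
We chain Lemma~\ref{lem:level} as before, and add a stage in which the lower levels
fade from the memory. Put $\bar\mu:=\alpha\lambda/16\ge\mu$. Let $Y^j_t$ be the
number of the $\lambda$ offspring of generation $t$ that lie in $A_{\ge j+1}$.

\step{1} The partition is fitness-based, so
$S_t(A_{\ge j+1})=\min\{1,Y^j_t/\mu\}$. Hence
\begin{equation}\label{eq:selected}
\bar\mu\,S_t(A_{\ge j+1})\ge\min\{\bar\mu,Y^j_t\}.
\end{equation}
Suppose that $W_t(A_{\ge j})\ge1-1/(4n)$. Apply the certificate to
$Q=W_t(\,\cdot\mid A_{\ge j})$, which has $Q(A_{\ge j+1})\ge W_t(A_{\ge j+1})$. By
Lemma~\ref{lem:model},
\begin{equation}\label{eq:rates}
\E_t[Y^j_t]\ge\tfrac3{16}\lambda z_j,
\qquad\text{and}\qquad
\E_t[Y^j_t]\ge3\bar\mu\,W_t(A_{\ge j+1})\quad\text{if }j\le m-2 .
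\end{equation}

\step{2} Put $\sigma_1:=0$ and $H':=\lceil\ln(4n)/\eta\rceil$. Apply
Lemma~\ref{lem:level} to $Y^j_t$ from generation $\sigma_j$ onwards, with
$\delta=1$, $c=\bar\mu/2$ and $\zeta=\lambda z_j/32\le c$. With its stopping time
$\sigma$, put $\sigma_j':=\sigma_j+\sigma$ and $\sigma_{j+1}:=\sigma'_j+H'$. By (b),
$\E[\sigma_m]\le t^*$ for some
\[
t^*=\bigO{\sum_{j=1}^{m-1}\Big(\frac1\eta\ln\frac n{z_j}+\frac1{\lambda z_j}\Big)}.
\]
Let $K:=\lceil4t^*\rceil$, which is at most a fixed power of $mn/(\eta z_*)$.

\step{3} In the first $K+1$ generations of each application we exclude three kinds
of events: the events $\mathcal B_t$, the events $X^j_t>\bar\mu$, and the events
that $\E_t[Y^j_t]\ge\frac32\bar\mu$ but $Y^j_t<\bar\mu$. Each has probability at
most $2e^{-\bar\mu/768}$. This follows from (c) for the first kind and from
Chernoff bounds for the others, since $\E_t[X^j_t]\le\frac34\bar\mu$ by (a). As
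$\bar\mu\ge C\ln(mn/(\eta z_*))$, with probability at least $1/2$ we have
$\sigma_m\le K$ and none of these events occurs.

\step{4} Suppose that such a run samples no optimum in generations $0,\dots,K-1$.
We show by induction on $j\le m-1$ that $W_t(A_{\ge j})\ge1-1/(4n)$ for
$\sigma_j\le t\le K$. This is trivial for $j=1$. Assume it for $j$.

Let $\sigma_j\le t\le K$, and suppose that $X^j_i\le Y^j_i$ for $\sigma_j\le i<t$.
Since also $X^j_i\le\bar\mu$, inequality \eqref{eq:selected} gives
$\Lambda^j_t\le\bar\mu W_t(A_{\ge j+1})$. If $j=m-1$, then moreover
$\Lambda^j_t=0$. In both cases \eqref{eq:rates} yields
$\E_t[Y^j_t]\ge\max\{\zeta,3\Lambda^j_t\}$, and (d) gives $X^j_t\le Y^j_t$. By
induction on $t$, all this holds for $\sigma_j\le t\le K$.

For $\sigma'_j\le t\le K$, part (d) gives $\Lambda^j_t\ge\bar\mu/2$. If $j=m-1$,
this is a contradiction. If $j\le m-2$, it gives $\E_t[Y^j_t]\ge\frac32\bar\mu$,
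hence $Y^j_t\ge\bar\mu$ and $S_t(A_{\ge j+1})=1$. For $\sigma_{j+1}\le t\le K$ we
obtain $W_t(A_{\ge j+1})\ge1-(1-\eta)^{H'}\ge1-1/(4n)$, which is the claim for
$j+1$.

\step{5} An optimum is thus sampled within $K$ generations with probability at
least $1/2$. Lemma~\ref{lem:model} holds at all times, so the argument applies
after any history. Therefore $\E[T]\le2K\lambda$.
\end{proof}

The UMDA needs $\lambda\ge(1+\delta)\mu/\alpha$ to use the same certificate, and
Theorem~\ref{thm:classic} gives it the same terms $1/z_j$. Neither the required
ratio $\lambda/\mu$ nor these terms depend on $\eta$ in Theorem~\ref{thm:pbil}. To
apply it, one only examines a single step of the UMDA. We give two examples,
without claiming that the resulting bounds are tight.

\begin{corollary}\label{cor:bench}
Consider the PBIL with margins and any $\eta\in(0,1]$.
\begin{itemize}
\item[\textup{(i)}] If $\lambda\ge\max\{64\mu,C\ln(n/\eta)\}$, its expected
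optimisation time on \los{} and on \bval{} is
$\mathcal O(n\lambda\ln(n)/\eta+n^2)$.
\item[\textup{(ii)}] If $\lambda\ge CR^2\max\{\mu,\ln(nR/\eta)\}$, its expected
optimisation time on every linear function with weights in $[R]$ is
$\mathcal O(nR\lambda\ln(nR)/\eta)$.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), let $A_j$ consist of the strings with exactly $j-1$ leading ones. As
observed in \cite{LN}, this partition is fitness-based for both functions. If $Q$
is a distribution on $A_{\ge j}$, then $u_1=\dots=u_{j-1}=1$ and
$u_j=Q(A_{\ge j+1})$. So (U1) holds with $z_j=1/(en)$, and Lemma~\ref{lem:dom} gives
(U2) with $\alpha=1/4$. The certificate for (ii) is in the Appendix.
\end{proof}

For constant $\eta$, the bound in (i) is $\mathcal O(n\lambda\log\lambda+n^2)$, as
in \cite{LN}. That paper assumes
$\gamma_0\le\eta^{\lceil\xi\rceil+1}/((1+\delta)e)$, where $\gamma_0=\mu/\lambda$,
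$\xi=\ln(p_0)/(p_0-1)$ and $0<p_0<\gamma_0$. Since $\xi\ge\ln(1/p_0)$, the
right-hand side is below $p_0$ for every $\eta\le1/e$, so the assumption then
fails. By contrast, (i) with $\lambda=\Theta(\log n)$ remains quadratic down to
$\eta=(\ln n)^2/n$.

\section{Runtime Analysis of the PBIL under a $k$-Parent Certificate}
\label{sec:kparent}

A $k$-parent certificate speaks only about averages of $k$ points, whereas the
PBIL averages its whole past. We now bridge this gap.

\begin{definition}
A non-empty set $A\subseteq\{0,1\}^n$ is \emph{$(k,\alpha)$-closed} if
$\PP_{\langle\bar x\rangle}(A)\ge\alpha$ whenever $\bar x$ is the mean of $k$
points of $A$, not necessarily distinct.
\end{definition}

For $k=2$, the distribution $\PP_{\langle\bar x\rangle}$ is that of uniform
crossover followed by standard bit mutation. The notion relaxes the quasi-concave
landscapes of Moraglio and Sudholt \cite{MS}, whose level sets are closed under
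crossover with certainty.

We reach a general average through a $k$-ary tree of recombinations with about $n$
leaves. Such trees are a standard tool in the study of recombination \cite{RRS}.
Asking every recombination to succeed would cost a factor $\alpha$ per node, which
is exponential in $n$ for $k=2$. However, each parent passes on only a fraction
$1/k$ of its bits. We show that the child accordingly pays little more than the
\emph{average} of the parents' logarithmic costs, rather than their sum. This
resembles the Pr\'ekopa--Leindler inequality, and the change of measure below is
modelled on entropy proofs of such inequalities \cite{Lehec}.

\begin{lemma}\label{lem:pl}
Let $A$ be $(k,\alpha)$-closed. Put $h:=\ln(4/\alpha)$ and $L:=\ln n$, and let
$0<\theta\le1/L$. Let each of $p^1,\dots,p^k$ be a point of $A$ or a vector in
$[1/n,1-1/n]^n$, and let $\bar p$ be their mean. If $\PP_{p^l}(A)\ge e^{-d}$ for
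all $l$, then
\[
\PP_{\mut(\bar p)}(A)\ge\exp\big(-d-\theta(2+L)d-h-h/\theta\big).
\]
\end{lemma}

\begin{proof}
Draw parents $x^l$ independently from $\nu^l:=\PP_{p^l}(\,\cdot\mid A)$. Draw
$J_1,\dots,J_n$ independently and uniformly from $[k]$. Let $y$ arise from
$(x^{J_1}_1,\dots,x^{J_n}_n)$ by standard bit mutation. Given the parents, $y$ has
distribution $\PP_{\mut(\bar x)}$, where $\bar x$ is their mean. By
Lemma~\ref{lem:dom}, it lies in $A$ with probability at least $e^{-h}$.

Write $p^l_i(b)$ for the probability that bit $i$ equals $b$ under $\PP_{p^l}$, and
put
\[
\ell^l_i:=\ln\frac{\nu^l(x^l_i\mid x^l_1,\dots,x^l_{i-1})}{p^l_i(x^l_i)},
\qquad Z:=\sum_{i=1}^n\ell_i^{J_i},
\qquad U:=\frac1k\sum_{l=1}^k\sum_{i=1}^n(\ell^l_i)^2 .
\]
We always have $\ell^l_i\le L$, and $\sum_i\ell^l_i=-\ln\PP_{p^l}(A)\le d$.

\emph{Change of measure.} Consider a second experiment, which draws the $J_i$ first
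and then generates the parents bit by bit. Bit $i$ of parent $J_i$ is drawn afresh
from $p_i^{J_i}$. Every other bit of a parent $l$ is drawn from its conditional
distribution under $\nu^l$ given the earlier bits of that parent, or arbitrarily if
those bits have probability zero. The string $y$ is formed as before. Given the
$J_i$, the copied bits are now independent, so $y$ has distribution
$\PP_{\mut(\bar p)}$. Each possible outcome of the first experiment is $e^{-Z}$
times as likely in the second. Taking expectations in the first experiment from
now on, we obtain
\begin{equation}\label{eq:change}
\PP_{\mut(\bar p)}(A)\ge\E\big[\mathbf 1_{\{y\in A\}}e^{-Z}\big].
\end{equation}

\emph{Fixed parents.} Let $\E'$ be expectation given the parents. The terms of $Z$
are then independent. Since $e^s\le1+s+s^2$ for $s\le1$, we have
$\E'[e^{\theta Z}]\le\exp(\theta d+\theta^2U)$. By Jensen's inequality,
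\[
\theta\,\E'[Z\mid y\in A]\le\ln\E'[e^{\theta Z}\mid y\in A]
\le h+\theta d+\theta^2U .
\]
A second use of Jensen's inequality gives
\begin{equation}\label{eq:fixed}
\E'\big[\mathbf 1_{\{y\in A\}}e^{-Z}\big]\ge\exp(-h-h/\theta-d-\theta U).
\end{equation}

\emph{Random parents.} For all $s\le L$ we have $s^2\le(2+L)(e^{-s}-1+s)$. For
$s\le0$ this follows from $e^{-s}\ge1-s+s^2/2$, and for $s\ge0$ from
$e^{-s}\ge(2-s)/(2+s)$. By its definition, $\ell^l_i$ satisfies
$\E[e^{-\ell^l_i}]\le1$. Hence $\E[(\ell^l_i)^2]\le(2+L)\E[\ell^l_i]$, and so
$\E[U]\le(2+L)d$. Average \eqref{eq:fixed} over the parents, apply Jensen's
inequality once more, and insert the result in \eqref{eq:change}.
\end{proof}

\begin{theorem}\label{thm:hull}
Let $k\ge2$ and $D:=\lceil\log_kn\rceil$. Let $A$ be $(k,\alpha)$-closed, and let
$B$ be a set with $\PP_{\langle x\rangle}(B)\ge z$ for all $x\in A$. Then every $u$
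in the convex hull of $A$ satisfies
\[
\PP_{\langle u\rangle}(B)\ge z^2(\alpha/4)^{4D^2(10+\ln n)} .
\]
In particular, this holds for $B=A$ with $z=\alpha$.
\end{theorem}

\begin{proof}
Put $p:=\langle u\rangle$, and let $h$ and $L$ be as in Lemma~\ref{lem:pl}.

\step{1} Draw $k^D\ge n$ points independently from a distribution on $A$ with mean
$u$, and let $\hat u$ be their mean. Then
$\E[(\hat u_i-u_i)^2]\le u_i(1-u_i)/n\le p_i(1-p_i)/n$. We can therefore fix the
points so that
\[
\sum_i\frac{(\hat u_i-u_i)^2}{p_i(1-p_i)}\le1 .
\]

\step{2} Place these points at the leaves of a complete $k$-ary tree of depth $D$.
Label each inner node with $\mut$ of the mean of its children's labels. These
labels lie in $[1/n,1-1/n]^n$. Since $\mut$ is affine, the root has label
$\mut^D(\hat u)$. Apply Lemma~\ref{lem:pl} with $\theta=1/(D(2+L))$. A label $q$ at
height $i$ then has $\PP_q(A)\ge e^{-d_i}$, where
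\[
d_0=0,\qquad d_{i+1}=(1+1/D)\,d_i+h\big(1+D(2+L)\big).
\]
As $(1+1/D)^D-1<2$, we get $d_D\le2hD^2(3+L)$. One further mutation shows that
$v:=\mut^{D+1}(\hat u)$ satisfies $\PP_v(B)\ge ze^{-d_D}$.

\step{3} We have $|v_i-p_i|\le|\hat u_i-u_i|+(D+2)/n$ and $p_i(1-p_i)\ge1/(2n)$.
Hence
\[
\sum_i\frac{(v_i-p_i)^2}{p_i(1-p_i)}\le2+4(D+2)^2\le38D^2\le28hD^2 .
\]
By the Cauchy--Schwarz inequality,
\[
\PP_v(B)^2\le\PP_p(B)\sum_x\frac{\PP_v(x)^2}{\PP_p(x)}
=\PP_p(B)\prod_i\Big(1+\frac{(v_i-p_i)^2}{p_i(1-p_i)}\Big)
\le\PP_p(B)\,e^{28hD^2}.
\]
Together with Step 2, this gives $\PP_p(B)\ge z^2\exp(-4hD^2(10+L))$.
\end{proof}

We can now transfer a certificate for a single parent population size.

\begin{theorem}\label{thm:kparent}
Let $f$ have a $k$-parent certificate with parameters $\alpha,z_1,\dots,z_{m-1}$
for some $k\ge2$. Put $D:=\lceil\log_kn\rceil$ and
$\alpha':=z_*^2(\alpha/4)^{4D^2(10+\ln n)}$. For every $\eta\in(0,1]$, every
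$\mu\ge1$ and every
\[
\lambda\ge\frac{16}{\alpha'}\max\Big\{\mu,\;C\ln\frac{mn}{\eta\alpha'}\Big\},
\]
the PBIL with margins has expected optimisation time
$\mathcal O\big(\frac{m\lambda}\eta\ln\frac n{\alpha'}\big)$ on $f$.

In particular, let $\alpha$ be constant and let $m$, $1/z_*$, $\mu$ and $1/\eta$ be
polynomial in $n$. Then the smallest such $\lambda$ gives expected optimisation
time $n^{\mathcal O(D^2)}$. This is $\exp(\mathcal O(\log^3n))$ for every $k\ge2$,
and polynomial if $k=n^{\Omega(1)}$.
\end{theorem}
\begin{proof}
Each $A_{\ge j}$ with $j\in[m-1]$ is $(k,\alpha)$-closed. This is trivial for
$j=1$, and otherwise it follows from (U2) for level $j-1$. By (U1) with $k$ equal
parents, $\PP_{\langle x\rangle}(A_{\ge j+1})\ge z_*$ for all $x\in A_{\ge j}$.
Theorem~\ref{thm:hull} now gives $\PP_{\langle u\rangle}(A_{\ge j+1})\ge\alpha'$ on
the convex hull of $A_{\ge j}$. This is a uniform certificate with all parameters
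equal to $\alpha'$. Apply Theorem~\ref{thm:pbil}, and note that
$1/\alpha'\le\lambda$.
\end{proof}

For $k=2$ the proof uses just two properties of the sets $A_{\ge j}$. Uniform
crossover with mutation stays in the set with probability at least $\alpha$, and
mutation reaches the next set with probability at least $z_*$. Conditions of this
kind underlie the level-based analyses of genetic algorithms \cite{CDEL}. The case
$\eta=1$ is also informative: a certificate for two parents yields a bound for the
UMDA with any number of parents.

Theorem~\ref{thm:hull} has no analogue for $k=1$. The set $\{0^n,1^n\}$ is
$(1,1/4)$-closed, but its midpoint samples it with probability $2^{1-n}$. For
$k=2$ the loss in that theorem is necessarily superpolynomial, as the Appendix
shows.

\begin{proposition}\label{prop:loss}
For infinitely many $n$ there are a $(2,\frac1{16e})$-closed set $A$ and a point
$u$ in its convex hull with $\PP_{\langle u\rangle}(A)\le n^{-\Omega(\log\log n)}$.
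\end{proposition}

This proposition limits Theorem~\ref{thm:hull}. It is not a lower bound on the
optimisation time of the PBIL.

\section{Conclusions}\label{sec:conclusion}

We have extended level-based analysis to every non-increasing memory profile with
finite mean age. In the resulting bound, memory slows the spread of an improvement
in proportion to the mean age, up to a logarithm. It leaves the waiting time for
improvements unchanged, and it counts towards the required population size. For
the PBIL, the question of Lehre and Nguyen now has an answer on every function
with a certificate. A uniform certificate for the UMDA transfers to all smoothing
parameters with a constant loss in selective pressure. A certificate for one
parent population size $k\ge2$, with constant $\alpha$ and polynomial parameters,
transfers with at most a quasi-polynomial loss.

Two questions remain. We do not know whether such a two-parent certificate always
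implies a \emph{polynomial} optimisation time for the PBIL with a suitable
$\lambda$. By Proposition~\ref{prop:loss}, this cannot be shown by improving
Theorem~\ref{thm:hull} alone. It would also be useful to combine
Theorem~\ref{thm:memory} with the near-linear dependence on $1/\delta$ of
\cite{DK}.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:tight}]
Let $\mathcal X=[m]$ and $A_j=\{j\}$, with all initial memory on the point $1$. Let
$j$ be the largest index with $W_t(A_{\ge j})\ge1/2$. If $j=m$, sample $m$.
Otherwise put $\gamma_t:=W_t(A_{\ge j+1})<1/2$. Sample $j+1$ with probability
$\max\{z,2\gamma_t\}$, and $j$ otherwise. Then (M1) and (M2) hold.

The index $j$ never decreases and increases in unit steps, and $\gamma_t=0$
whenever a new value of $j$ is reached. The values $1,\dots,m-2$ must all be left
before the optimum can be sampled. Leaving a value takes at least $1/z$ samples in
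expectation. Moreover, until it is left,
$\E_t[W_{t+1}(A_{\ge j+1})+z]\le(1+\eta)(\gamma_t+z)$. By the maximal inequality for
non-negative supermartingales, the value is left within $i$ generations with
probability at most $2z(1+\eta)^i$. This is at most $1/2$ for
$i\le\ln(1/(4z))/\eta$. Each of the $m-2$ values thus costs
$\Omega(\frac\lambda\eta\ln\frac1z+\frac1z)$ samples in expectation.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bench}(ii)]
Use one level for each value of $f$, and put $F:=\sum_ic_i\le nR$. Let $g<F$ be the
value of level $j$. Let $Q$ be a distribution on $A_{\ge j}$ with mean $u$, and put
$v_i:=\max\{u_i,1/n\}$. Since $\langle v\rangle=\langle u\rangle$,
Lemma~\ref{lem:dom} gives $\PP_{\langle u\rangle}(f>g)\ge\PP_v(f>g)/4$. Under
$\PP_v$, the fitness has mean $g+\Delta$ with $\Delta\ge Q(A_{\ge j+1})$, and
variance $V\ge(F-g-\Delta)/n$. Hence $\max\{V,\Delta\}\ge(F-g)/(2n)$.

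We use the fourth moment method \cite{Berger}. If $V>0$, the centred fitness $Z$
has $\E[Z^4]\le3V^2+R^2V$. H\"older's inequality gives
$(\E|Z|)^2\ge V^3/\E[Z^4]$, and the Cauchy--Schwarz inequality gives
$(\E|Z|/2)^2\le V\Pr(Z>0)$. Thus $\PP_v(f>g)\ge\min\{1,V\}/(16R^2)$. If
$V<\min\{1,\Delta\}$, Cantelli's inequality gives instead
$\PP_v(f>g)\ge\Delta^2/(\Delta^2+V)\ge\min\{1,\Delta\}/2$. In all cases,
\[
\PP_{\langle u\rangle}(f>g)\ge\frac{\min\{1,\max\{V,\Delta\}\}}{64R^2}.
\]
This is a uniform certificate with $\alpha=1/(64R^2)$ and
$z_j=\alpha\min\{1,(F-g)/(2n)\}$. There are at most $nR+1$ levels, and
$\sum_j1/z_j=\mathcal O(R^2n(R+\ln n))$. Since $\lambda\ge R^2$,
Theorem~\ref{thm:pbil} gives the stated bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
The construction adapts a classical example of an approximately convex function
\cite{Cholewa}. Let $N=2^b$ with $b\ge2$, and let $n=2N^3$. Divide the first half of
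the bits into $N$ blocks of length $N^2$. Let $g(x)$ be the largest number of ones
in a block, and let $s(x)$ be the number of ones in the second half. Put
\[
A:=\big\{x: g(x)\ge\lfloor N^22^{-s(x)}\rfloor\big\}.
\]
Let $x,x'\in A$ with $s:=s(x)\le s(x')$, and let $y$ be their uniform crossover. The
number of ones of $y$ in any fixed set of positions is symmetric about its mean.
The two halves are independent, so with probability at least $1/4$ we have both
$s(y)\ge s$ and $g(y)\ge g(x)/2\ge\lfloor N^22^{-s-1}\rfloor$. Assume this. If
$s(y)>s$ or $s>2b$, then $y\in A$, and mutation leaves $y$ unchanged with
probability at least $1/4$. Otherwise the second half of $y$ has at least $n/4$
zeros. With probability at least $1/(4e)$, mutation flips one of them and no other
bit, and the result lies in $A$. So $A$ is $(2,\frac1{16e})$-closed.

The $N$ strings that have one block of ones and zeros elsewhere lie in $A$. Let $u$
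be their mean. Then $\langle u\rangle$ equals $1/N$ on the first half and $1/n$ on
the second. Every $x\in A$ has $g(x)\ge2N$ or $s(x)\ge b$. A Chernoff bound and a
union bound give
\[
\PP_{\langle u\rangle}(A)\le Ne^{-N/3}+1/b!=n^{-\Omega(\log\log n)} .\qedhere
\]
\end{proof}

\end{document}
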